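# Short Proofs of the Ye–Pardalos Bounds for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ye and Pardalos bounded the number of potential-reduction iterations needed for a strictly feasible linear complementarity problem (LCP) with integer data and a positive condition number. From this they deduced that a class $\mathcal G$ of LCPs, not all convex, is solvable in polynomial time. We give short, complete proofs of both results, for the same algorithm and with the same orders of complexity. The only estimate needed for the logarithm is $\ln r\le r-1$. We also show that the polynomial solvability of $\mathcal G$ requires no condition number at all: a step toward the solution of a linear program halves a multiplicative potential.

## INTRODUCTION

Given an integer $n\times n$ matrix $M$ and an integer vector $q$, the LCP asks for a point with $x^Ty=0$ in
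$$\Omega=\{z=(x,y)\ge0:\ Az=q\},\qquad A=(-M\ \ I).$$
As in Ye and Pardalos [17], we assume throughout that $\Omega^+=\{z\in\Omega:z>0\}$ is nonempty, and $L$ denotes the input size.

For positive semidefinite $M$ the problem is solvable in polynomial time; see, e.g., Kojima, Mizuno, and Yoshise [10]. For sufficient $M$, Kojima, Megiddo, Noma, and Yoshise [8] obtained a bound that depends on a parameter of the matrix, called its handicap. E.-Nagy and Végh [2] and Ma, Végh, and Vladu [11] have recently improved this dependence.

For arbitrary $M$, Ye and Pardalos introduced a condition number $\gamma=\gamma(M,q)$. Their main theorem [17, Theorem 1] concerns the algorithm of Kojima, Megiddo, and Ye [9] with parameter $\rho=\Theta(n)$, $\rho>n$. It states that if $\gamma>0$, the algorithm solves the LCP in
$$O\!\left(\frac{nL}{\alpha(\gamma)}\right)\ \text{iterations},\qquad \alpha(\gamma)=\min\left\{\frac{\gamma}{2(\rho+2)},\ \frac{\rho+2}{8}\right\},$$
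each costing $O(n^3)$ arithmetic operations. They then showed that $\gamma\ge1$ on a class $\mathcal G$ when $\rho\ge2n+\sqrt{2n}$. Later developments can be found in Ye [15, 16].

The proof in [17] takes the one-step decrease of the potential and the final rounding from earlier work. Here these are proved as well, and the argument is shortened in three places.

1. The usual one-step analysis needs a separate second-order lemma for the logarithm (compare Karmarkar [7] and Gordon [6, Lemma 6.2]), and in [17] it ends in two cases. We use $\ln r\le r-1$ for every term. The cases disappear because the step coefficient is always of order $1/\rho$.
2. The bound $\gamma\ge1$ on $\mathcal G$ was derived from a lemma on the signs and the gap of a dual estimate [17, Lemma 1]. We restate the definition of $\mathcal G$ in primal form, and the bound becomes a triangle inequality.
3. The primal form also proves the polynomial solvability of $\mathcal G$ directly, with no projection, norm, or condition number.

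Besides elementary linear algebra, we use only two textbook facts about linear programs [12]: the duality theorem, and the fact that an optimal vertex, when there is one, can be found in polynomial time.

## 1. THE POTENTIAL FUNCTION AND ONE STEP OF THE ALGORITHM

Fix $\rho>n$. For $z=(x,y)\in\Omega^+$, let $X,Y,Z$ be the diagonal matrices of $x,y,z$, and let $e$ be a vector of ones of the appropriate length. Put $\Delta=x^Ty$ and $\omega_j=x_jy_j/\Delta$. The $\omega_j$ are positive and sum to one. Hence, as in [6], the potential function of Todd and Ye [14] satisfies
$$\phi(z)=\rho\ln\Delta-\sum_{i=1}^{2n}\ln z_i=(\rho-n)\ln\Delta-\sum_{j=1}^n\ln\omega_j\ \ge\ (\rho-n)\ln\Delta. \tag{1}$$

Its scaled gradient is $c=Z\nabla\phi(z)=(g,g)$, where $g=\rho\omega-e$. Let $p$ be the orthogonal projection of $c$ onto the null space of $AZ=(-MX\ \ Y)$:
$$p=c-(AZ)^T(Y^2+MX^2M^T)^{-1}(Y-MX)g. \tag{2}$$
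The algorithm of [9, 17] replaces $z$ by
$$z^+=Z(e-tp),\qquad t=\frac1{\max\{\rho+2,\ 2\|p\|\}}. \tag{3}$$
The step length called $\beta$ in [17] is $t\|p\|$. By (2), a step requires one $n\times n$ linear system and $O(n^3)$ arithmetic operations.

**LEMMA 1.** *For every $z\in\Omega^+$ we have $z^+\in\Omega^+$ and*
$$\phi(z^+)\le\phi(z)-\frac{\|p\|^2}{18\rho}.$$

*Proof.* Write $d=-tp=(a,b)$ with $a,b\in R^n$. Since $AZd=0$ and $\|d\|\le\frac12$, we have $z^+\in\Omega^+$. Apply $\ln r\le r-1$ to each logarithm in the first line below:
$$
\begin{aligned}
\phi(z^+)-\phi(z)&=\rho\ln\sum_j\omega_j(1+a_j)(1+b_j)+\sum_i\ln\frac1{1+d_i}\\
&\le\rho\sum_j\omega_j(a_j+b_j+a_jb_j)+\sum_i\left(-d_i+\frac{d_i^2}{1+d_i}\right)\\
&\le c^Td+\left(\frac\rho2+2\right)\|d\|^2\ \le\ -\frac t6\|p\|^2.
\end{aligned}
$$
The last inequality uses $c^Tp=\|p\|^2$ and $(\frac\rho2+2)t\le\frac{\rho+4}{2\rho+4}\le\frac56$. Finally,
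$$\|p\|^2\le\|c\|^2=2(\rho^2\|\omega\|^2-2\rho+n)\le2\rho^2, \tag{4}$$
so both terms of the maximum in (3) are at most $3\rho$, and $t\ge1/(3\rho)$. ∎

## 2. THE CONDITION NUMBER AND THE MAIN THEOREM

Two constants are left implicit in [17], and we fix them here. First, let $D\ge1$ be the largest absolute value of a minor of $(A\ \ q)$. We normalize the input size so that
$$(n+1)D\le2^{L/2}.$$
Twice the usual binary length of $(M,q)$ has this property. The threshold $2^{-L}$ has to be as small as about $D^{-2}$: for a positive integer $m$, the LCP $y_1=mx_2-1$, $y_2=x_2$ has $D=m$ and a feasible point with $x^Ty=m^{-2}$, but no solution.

Second, the level $O(\rho L)$ in the definition of the condition number must accommodate the starting point. We write it as $C\rho L$, where $C\ge2$ is any constant. The condition number is then
$$\gamma(M,q)=\inf\{\|p\|^2:\ z\in\Omega^+,\ x^Ty\ge2^{-L},\ \phi(z)\le C\rho L\}. \tag{5}$$
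This is the quantity defined in [17], because (2) gives
$$\|p\|^2=c^Tp=g^T\left[2I-(XM^T-Y)(Y^2+MX^2M^T)^{-1}(MX-Y)\right]g.$$

The next lemma starts and finishes the algorithm. It is standard (compare [10]), and we include its proof for completeness.

**LEMMA 2.** (a) *One linear program yields a point $z^0\in\Omega^+$ with $\phi(z^0)\le2\rho L$.*

(b) *From any $z\in\Omega$ with $x^Ty<2^{-L}$, a solution of the LCP can be found by one linear program, or alternatively in $O(n^3)$ arithmetic operations.*

*Proof.* (a) The system $Az=\tau q$, $z\ge e$, $\tau\ge1$ is feasible, since a point of $\Omega^+$ can be scaled up. Take a vertex $(z,\tau)$. Its $n+1$ nonbasic coordinates equal 1, so by Cramer's rule all its coordinates lie in $[1,(n+1)D]$. Thus $z^0=z/\tau\in\Omega^+$ has coordinates in $[2^{-L/2},2^{L/2}]$, and
$$\phi(z^0)\le\rho\ln(n2^L)+nL\ln2\le\tfrac52\rho L\ln2<2\rho L.$$

(b) From each pair $(x_j,y_j)$ select a coordinate at which the minimum of the pair is attained. For $w\in R^{2n}$, let $\ell(w)$ be the sum of the selected coordinates of $w$. Then $\ell(z)\le n\sqrt{x^Ty}<1/D$. At a vertex $w$ of $\Omega$, the value $\ell(w)$ is a nonnegative fraction with denominator at most $D$. So any vertex with $\ell(w)\le\ell(z)$ has $\ell(w)=0$ and solves the LCP. Minimizing $\ell$ over $\Omega$ gives such a vertex.

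To reach one by pivoting instead, start from $z$ with the basis $I$. While some nonbasic coordinate $z_i$ is positive, take $h$ supported on $i$ and the basis, with $Ah=0$ and $h_i=-1$. Reverse its sign if $\ell(h)>0$. In either case $\ell(h)\le0$ and $h$ has a negative entry. Move along $h$ as far as nonnegativity allows, and if the blocking coordinate is basic, exchange it with $i$. This reduces the number of positive nonbasic coordinates by one. Hence at most $n$ steps, each of cost $O(n^2)$, lead to the required vertex. ∎

**THEOREM 1** (Ye and Pardalos [17]). *Let $\rho>n$ and $\gamma=\gamma(M,q)>0$. From any $z^0\in\Omega^+$ with $\phi(z^0)\le C\rho L$, the iteration (3) reaches $x^Ty<2^{-L}$ in $O(\rho^2L/\gamma)$ steps. In particular, for $\rho=\Theta(n)$ the potential-reduction algorithm solves the LCP in $O(nL/\alpha(\gamma))$ iterations, each requiring one linear system and $O(n^3)$ arithmetic operations.*

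*Proof.* Suppose that the iterates $z^0,\dots,z^k$ all have $x^Ty\ge2^{-L}$. By Lemma 1 the potential never increases, so they all belong to the set in (5). Therefore (1) and Lemma 1 give
$$-\rho L\ \le\ \phi(z^k)\ \le\ C\rho L-\frac{k\gamma}{18\rho}.$$
Also $\gamma\le2\rho^2$ by (4), so $k+1=O(\rho^2L/\gamma)$. Since $\alpha(\gamma)\le\gamma/\rho$, this is $O(\rho L/\alpha(\gamma))$. Lemma 2 supplies the starting point and the exact solution. ∎

Thus polynomially many arithmetic operations suffice whenever $\rho=\Theta(n)$ and $1/\gamma$ is polynomially bounded in $n$ and $L$, which is [17, Corollary 1].

## 3. THE CLASS $\mathcal G$

By the definition in [17], a strictly feasible instance $(M,q)$ belongs to $\mathcal G$ if, for every $(x,y)\in\Omega^+$ and $\pi\in R^n$,
$$x-\pi>0\ \text{ and }\ y+M^T\pi>0\quad\Longrightarrow\quad q^T\pi\le x^Ty. \tag{6}$$
Ye and Pardalos interpret (6) as weak duality for a pair of quadratic programs. We fix $(x,y)$ and use linear programming duality instead.

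**LEMMA 3.** *$(M,q)\in\mathcal G$ if and only if for every $(x,y)\in\Omega^+$ there is a point $w=(u,v)\in\Omega$ with*
$$y^Tu+x^Tv\le x^Ty. \tag{7}$$

*Proof.* If $\pi$ satisfies the two premises of (6) weakly, then $\lambda\pi$ satisfies them strictly for $0\le\lambda<1$. So (6) says that
$$\max\{q^T\pi:\ -M^T\pi\le y,\ \pi\le x\}\le x^Ty.$$
By duality, this maximum equals $\min\{y^Tu+x^Tv:(u,v)\in\Omega\}$. ∎

To bound $\|p\|$ from below, we test $p$ against the direction toward $w$. This device is known from linear programming, where $w$ is an optimal solution; see Gonzaga [5].

**PROPOSITION 1** ([17, Proposition 5]). *If $(M,q)\in\mathcal G$ and $\rho\ge2n+\sqrt{2n}$, then $\gamma(M,q)\ge1$.*

*Proof.* Given $z\in\Omega^+$, take $w$ as in (7) and put $r=Z^{-1}w\ge0$. Then $AZ(e-r)=0$, $c^Te=2\rho-2n$, and $c^Tr\le\rho-e^Tr$. Hence
$$\|p\|\,(\|e\|+\|r\|)\ \ge\ p^T(e-r)=c^T(e-r)\ \ge\ \rho-2n+e^Tr\ \ge\ \|e\|+\|r\|.\qquad∎$$

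With Theorem 1, this gives the bound of [17] for $\mathcal G$: $O(n^2L)$ iterations of $O(n^3)$ operations each.

If only polynomial solvability is wanted, Lemma 1, Theorem 1, and Proposition 1 can all be skipped, because we can compute $w$ and move toward it. Start from the point of Lemma 2(a), and repeat the following while $x^Ty\ge2^{-L}$.

> Find a vertex $w=(u,v)$ of $\Omega$ minimizing $y^Tu+x^Tv$. Stop if $u^Tv=0$ or if (7) fails. Otherwise let $s$ be the largest number with $sw\le z$, and replace $z$ by $(z+sw)/(1+s)$.

Once $x^Ty<2^{-L}$, finish with the linear program of Lemma 2(b).

The direction is that of Frank and Wolfe [3]; see also Shiau [13] on iterated linear programs for the LCP. The step length resembles the bottleneck rule of Garg and Könemann [4]. We are not aware of an earlier analysis of this combination.

**THEOREM 2.** *For every integer instance with $\Omega^+\neq\emptyset$, this procedure either solves the LCP or shows that $(M,q)\notin\mathcal G$. It solves $O(nL)$ linear programs and runs in polynomial time in the bit model.*

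*Proof.* If $u^Tv=0$, then $w$ is a solution. If (7) fails, then $(M,q)\notin\mathcal G$ by Lemma 3. Otherwise $w\ne0$, so $0<s<\infty$ and the new point lies in $\Omega^+$.

From $su\le x$, $sv\le y$, and (7) we get $2s\,u^Tv\le x^Tv+y^Tu\le\Delta$. By Bernoulli's inequality,
$$(x+su)^T(y+sv)\le\left(1+\tfrac32s\right)\Delta\le(1+s)^{3/2}\Delta.$$
After division by $(1+s)^2$, we see that the step multiplies $\Delta$ by at most $(1+s)^{-1/2}$.

Adding $sw$ to $z$ decreases no coordinate and doubles at least one. So the step multiplies $\prod_iz_i$ by at least $2(1+s)^{-2n}$. Consequently,
$$\frac{\Delta^{4n}}{\prod_i z_i}\quad\text{is at least halved at every step.}$$
This ratio is $\exp\phi(z)$ for $\rho=4n$. By (1) and Lemma 2(a), there are $O(nL)$ steps.

It remains to bound the lengths of the numbers. Write $z=\hat z/\tau$ and $w=\hat w/\sigma$ with integer numerators and positive integer denominators, where $\sigma$ and the entries of $\hat w$ are at most $D$. If $s=z_i/w_i$, the new point is
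$$\frac{\hat w_i\hat z+\hat z_i\hat w}{\hat w_i\tau+\hat z_i\sigma}.$$
The largest integer in the representation thus grows by a factor of at most $2D$ per step. It has $O(L)$ bits initially, and therefore $O(nL^2)$ bits throughout. ∎

## 4. SOME MEMBERS OF THE CLASS

The primal form also treats the members of $\mathcal G$ listed in [17] all at once. If $(u,v)$ solves the LCP and $(x,y)\in\Omega$, then
$$x^Ty-y^Tu-x^Tv=(x-u)^TM(x-u).$$
By Lemma 3, the instance is in $\mathcal G$ whenever some solution makes the right side nonnegative on $\Omega$.

(1) *$M$ is positive semidefinite.* Any solution serves, and a feasible LCP with such a matrix has a solution [1].

(2) *$M$ is copositive and $q\ge0$.* Take $(u,v)=(0,q)$. The right side is $x^TMx\ge0$.

(3) *$M^{-1}$ is copositive and $M^{-1}q\le0$.* Take $(u,v)=(-M^{-1}q,0)$. The right side is $y^TM^{-1}y\ge0$.

(4) *The nonconvex example* $M=\begin{pmatrix}1&-1\\2&0\end{pmatrix}$, $q=\begin{pmatrix}-1\\-1\end{pmatrix}$. Take $u=(1,0)$ and $v=(0,1)$. The right side is $(x_1-1)(x_1-1+x_2)$, which is nonnegative because $x_1-1\ge x_2\ge0$ on $\Omega$.

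## 5. CONCLUDING REMARKS

Our proof of Theorem 1 keeps the usual outline of a potential-reduction argument and removes its auxiliary estimates. The price is a constant factor of at most 9 in the guaranteed decrease per step, which does not affect the theorem. The lower bounds on $\gamma$ for special matrix classes in [17, Propositions 1–4] play no part in it.

Theorem 2 uses a different argument and also controls the bit lengths of the iterates. Each of its steps solves a linear program, however, so we do not claim a better total running time. It would be interesting to know whether every instance in $\mathcal G$ can be solved, after initialization, with $O(nL)$ linear systems.
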